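# The Minimax Regret of Delay-Dependent Bandits with Shared Recovery Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommended item loses its appeal when it is consumed and regains it over time, and many items recover in the same way. We study stochastic bandits in which each of $k$ arms has its own unknown baseline and delay parameter, and recovers along one of $r$ unknown curves or a mixture of them. The case $r=1$ is the model of Cella and Cesa-Bianchi. For every fixed $r\ge2$, we prove that the minimax regret against the optimal policy is $k^{3/4}\sqrt T$, up to logarithmic factors, once the horizon $T$ exceeds a fixed power of $k$. The lower bound needs only two curves, and holds even when baselines and delays are known. The upper bound needs no ordering of the arms, no bound on the delays, and no separation between the curves. It rests on a new method for estimating a low-rank matrix whose entries can only be sampled in prescribed sets.

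## 1 Introduction

A listener who has just heard a song of some genre may not want another for a while. Cella and Cesa-Bianchi (2020) captured this with the B2DEP model, where the expected payoff of an arm is its baseline value, discounted by a function of the time since its last pull. All arms share this function, so pulling one arm teaches the learner how the others recover.

A single curve is a strong assumption: a novelty song and a piece of background music are unlikely to wear off in the same way. Giving each arm its own curve, on the other hand, discards all shared information. In this paper we consider a small number of curves, and ask what it costs to compete with the optimal policy.

Counting parameters suggests an answer. When the delays are of order $k$, a constant number of curves gives $O(k)$ unknowns, so one expects the usual regret $\sqrt{kT}$. Unrelated curves give $k^2$ unknowns, suggesting $k\sqrt T$. We show that the true rate lies strictly in between. **For every fixed number $r\ge2$ of curves, the minimax regret is $k^{3/4}\sqrt T$, up to logarithmic factors, whenever $T\ge k^{28}$.**

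The extra factor comes from scheduling. In Section 4 we build an instance where every good policy must repeatedly play the arms sorted by baseline, so that almost all of them are observed at nearly the same delay. Suppose two curves differ by $\varepsilon$ at one of about $k$ delays. Each arm is observed there about $n=T/k^2$ times. Since the learner does not know which arm follows which curve, the difference stays invisible as long as $n\varepsilon^2\lesssim k^{-1/2}$. Missing it costs $\varepsilon T\approx k^{3/4}\sqrt T$.

In Section 5 we approximate the optimal policy by finite playlists, and in Section 6 we give an elimination algorithm over playlists that matches the lower bound. The algorithm may only explore with playlists that are already nearly optimal, so it has little control over which pairs of arms and delays it observes. Section 7 solves the resulting estimation problem. Our results are statistical: the algorithm is not computationally efficient.

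## 2 Related works

Cella and Cesa-Bianchi (2020) prove that planning in B2DEP is NP-hard. Given the ordering of the baselines, they obtain regret $\widetilde O(\sqrt{kT}+k^2)$ against the best *ranking policy*, which cycles over the top arms. Our benchmark is the optimal policy, and we are not given the ordering.

Arm-specific curves were studied by Kleinberg and Immorlica (2018) under concavity, by Basu et al. (2019) for blocked arms, and by Pike-Burke and Grünewälder (2019) under a Gaussian process prior. For general monotone curves, Simchi-Levi et al. (2021) obtain regret $\widetilde O(k\sqrt T)$ against a constant fraction of the optimum. Papadigenopoulos et al. (2022) raise the fraction to $1-1/e$, with sublinear regret. The best bound we found in the literature against the optimum itself is the $\widetilde O(kT^{3/4})$ of Laforgue et al. (2022), whose model allows arbitrary curves. We borrow their device of ignoring the first pull of each arm in a playlist.

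Shared structure is central to low-rank contextual bandits. With $m$ contexts, $n$ arms and a constant number of distinct rows, the regret is $\widetilde O(\sqrt{(m+n)T})$, in agreement with parameter counting (Lee et al., 2023; see also Lu and Zhang, 2026). Our lower bound shows that this fails for delay-dependent payoffs. Jedra et al. (2024) prove an upper bound $\widetilde O((m+n)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. Their exponent comes from subspace estimation error, and they do not prove a matching lower bound. In these works the learner chooses a column freely for each row, which ours cannot do.

We use several known ideas. The testing argument in Section 4 is the second moment method of Ingster and Suslina (2003). Lemma 5 adapts the graph container method of Kleitman and Winston (1982), using a bound akin to the eluder dimension (Russo and Van Roy, 2013). Lemma 6 is a form of precision sampling (Andoni et al., 2011). We also use barycentric spanners (Awerbuch and Kleinberg, 2008).

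## 3 The B2DEP($r$) setting

An instance consists of nonincreasing *curves* $f_1,\dots,f_r:\mathbb N\to[0,1]$ and $k$ arms. Arm $i$ has a baseline $\mu_i\in[0,1]$, a delay parameter $d_i\ge1$, and a probability vector $\omega_i\in\mathbb R^r$. The *delay* $\tau$ of a pull is the number of rounds since the previous pull of the same arm, with $\tau=0$ for a first pull. The payoff lies in $[0,1]$ and has conditional mean
$$
\mu_i(\tau)=\Big(1-\mathbb I\{0<\tau\le d_i\}\sum_{l=1}^r\omega_{il}f_l(\tau)\Big)\mu_i .
$$
The instance is *pure* if each arm follows a single curve. The learner knows only $k$, $r$ and $T$.

Let $G_T(\pi)$ be the expected total payoff of a policy $\pi$. Let $G_T^*$ be the largest sum of means over all sequences of $T$ pulls, which is also the value of the optimal policy. The *regret* of $\pi$ is $G_T^*-G_T(\pi)$.

Throughout, $r$ is fixed and $C$ denotes constants that may change from line to line. The notation $\widetilde O$ hides a constant and a power of $\ln T$, both depending only on $r$.

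## 4 Hardness results

We show that two curves already rule out regret of order $\sqrt{kT}$.

**Theorem 1.** *There are constants $c,k_0>0$ such that the following holds for $k\ge k_0$ and $T\ge k^{28}$. Every policy has regret at least $c\,k^{3/4}\sqrt T$ on some pure instance of B2DEP(2) with Bernoulli payoffs. This remains true if the baselines and delay parameters are known.*

It is not enough to make many ranking policies equally good, because alternating between them does at least as well (Cella and Cesa-Bianchi, 2020, Fact 1). We need an instance that restricts the exploration of *every* good policy.

Let $K$ be the largest multiple of 6 smaller than $k$. Label $K$ of the arms $1,\dots,K$, and split the first $K-6$ into consecutive *sextets*. Let $\mathcal J$ be the set of multiples of 3 in $(3K,5K]$. For a sequence of $T$ pulls, let $\Sigma$ be the sum of its means. Let $N_{ij}$ count its pulls of arm $i$ with delay in $\{j,j+1,j+2\}$, and put $N_j=\max_{1\le i\le K}N_{ij}$. The next lemma is proved in the supplementary material.

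**Lemma 1.** *For large $k$ there are a number $g_0$ and an instance with a single curve $f$ such that the following holds for all $T\ge k^2$.*

*(a) For $j\in\mathcal J$, the curve is constant on $\{j,j+1,j+2\}$, and both $f(j-1)-f(j)$ and $f(j+2)-f(j+3)$ are at least $K^{-5}$. Arms $1,\dots,K$ have $d_i>6K$ and $\mu_i,\mu_i(j)\in[0.4,0.6]$. The other arms have $d_i\le K$.*

*(b) Every sequence satisfies $\Sigma\le g_0T+1$ and*
$$
\sum_{j\in\mathcal J}N_j\le \frac{7T}{K}+3K+2K^{12}(g_0T+1-\Sigma).
$$

*(c) For every $j\in\mathcal J$ and every choice of sextets, some sequence has $\Sigma\ge g_0T-CK$ and satisfies the following for some $m\ge T/(50K)$: $N_{ij}\ge m$ in the chosen sextets, $N_{ij}=0$ in the other sextets, and $N_{ij}\le m+1$ for $K-6<i\le K$.*

*Proof of Theorem 1.* Let $\mathbb P_0$ denote the law under the instance of Lemma 1. We may assume that the regret there is at most $k^{3/4}\sqrt T$. Since $T\ge k^{28}$, parts (b) and (c) give $\sum_j\mathbb E_0N_j\le 8T/K$. As $|\mathcal J|=2K/3$, some $j$ has $\mathbb E_0N_j\le12T/K^2$. Fix this $j$ and set
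$$
n=\lceil 48T/K^2\rceil,\qquad \varepsilon^2=\frac1{20\,n\sqrt K}.
$$
Then $\mathbb P_0(N_j\le n)\ge3/4$ and $\varepsilon\le K^{-5}$. By (a), the functions $f_\pm(\tau)=f(\tau)\mp\varepsilon\,\mathbb I\{j\le\tau\le j+2\}$ are valid curves.

Give an independent uniform sign to each sextet and to each of the arms $K-5,\dots,K$. Assign $f_+$ or $f_-$ accordingly; the choice does not affect the remaining arms. Let $\mathbb P_1$ be the resulting mixture.

The event $\{N_j\le n\}$ is determined by the first $n$ payoffs of each arm at the perturbed delays, drawn in advance, together with independent randomness whose law is the same in all these instances. For a single such payoff of arm $i$, the product of the likelihood ratios under signs $u$ and $u'$ has $\mathbb P_0$-expectation $1+uu'\delta_i$, where
$$
\delta_i=\frac{\mu_i^2\varepsilon^2}{\mu_i(j)(1-\mu_i(j))}\le2\varepsilon^2 .
$$
Hence the two laws of these payoffs satisfy
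$$
1+\chi^2\le\cosh(12n\varepsilon^2)^K\le\exp(72Kn^2\varepsilon^4)<1.2 .
$$
Their total variation distance is therefore below $1/4$, and $\mathbb P_1(N_j\le n)\ge1/2$.

For large $K$, with $\mathbb P_1$-probability at least $1/3$, we have $N_j\le n$ and at least $K/3$ arms lie in sextets of sign $+$. On this event, (c) applied to those sextets gives $G_T^*\ge g_0T-CK+\varepsilon T/400$. By (b), the means collected by the learner sum to at most $g_0T+1+\varepsilon Kn$. The difference is at least $\varepsilon T/500$, and outside the event it is nonnegative. So the regret, averaged over the signs, is at least $\varepsilon T/1500\ge c\,k^{3/4}\sqrt T$. ∎

## 5 Approximating the optimal policy

A *playlist* $y$ is a finite sequence of arms, with repetitions allowed. Its *value* $V(y)$ is the sum of the means of its pulls, leaving out the first pull of each arm. The value does not depend on what was played before $y$, and
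$$
V(y)+V(y')\le V(yy')\le V(y)+V(y')+k. \tag{1}
$$
Let $V_L$ be the largest value of a playlist of length $L$. By (1), $V_L$ is superadditive and $V_L+k$ is subadditive. So $g^*=\lim V_L/L$ exists, and $V_L\le Lg^*\le V_L+k$ for all $L$. Define $\operatorname{gap}(y)=|y|g^*-V(y)\ge0$. The following observations are close to those of Laforgue et al. (2022).

**Lemma 2.** *For every length, some playlist of that length has gap at most $k$. The gap of a concatenation is at most the sum of the gaps. A contiguous segment of $y$ has gap at most $\operatorname{gap}(y)+2k$. If a sequence of $T$ pulls is a concatenation of playlists $y_1,y_2,\dots$, then its means sum to at least $G_T^*-k-\sum_a\operatorname{gap}(y_a)$.*

*Proof.* The first two claims follow from $Lg^*\le V_L+k$ and (1). If $y=y_1y_2y_3$, then (1) gives $\sum_a\operatorname{gap}(y_a)\le\operatorname{gap}(y)+2k$, which proves the third. The last follows from $G_T^*\le V_T+k\le Tg^*+k$. ∎

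## 6 Learning the optimal policy

We may assume that $T\ge k$ and that $T$ is large in terms of $r$. The learner replaces each payoff $x$ by a Bernoulli variable of mean $x$, so we may also assume Bernoulli payoffs.

For the analysis, round each $\mu_i$ up, and each $\mu_i\omega_{il}$ and $f_l(\tau)$ down, to multiples of $T^{-3}$. The means stay in $[0,1]$ and remain nondecreasing for $\tau\ge1$. Each moves by $O(T^{-3})$, so by coupling the regret changes by $O(1/T)$. Call a vector a *grid vector* if its coordinates are multiples of $T^{-3}$ in $[-1,1]$. After rounding,
$$
\mu_i(\tau)=\langle x_i,x'_\tau\rangle\quad\text{for }1\le\tau\le d_i,\qquad \mu_i(\tau)=\mu_i\quad\text{for }\tau>d_i, \tag{2}
$$
where $x_i,x'_\tau\in\mathbb R^{r+1}$ are grid vectors.

We write $\Lambda=\lceil\ln T\rceil^{c}$, where $c$ is a large integer depending on $r$. "With high probability" means with probability at least $1-T^{-C}$, for a constant $C$ as large as needed. We use polynomially many such statements, so their failure contributes $O(1)$ to the regret. Expected costs are counted on the event that they all hold.

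The key step is to evaluate a set of playlists while playing only its members.

**Lemma 3.** *Let $\mathcal A$ be any set of playlists of length $L\le T$. Using $\widetilde O(L/\sqrt k+k^{5/2})$ plays of members of $\mathcal A$ in expectation, one can compute $\widehat V$ such that, with high probability, $|\widehat V(y)-V(y)|\le\Lambda k$ for all $y\in\mathcal A$.*

We prove this in Section 7. Our policy alternates between eliminating playlists and doubling their length.

> **Algorithm 1** ($\pi_{\rm double}$). Stop as soon as $T$ pulls have been made.
>
> 1. Let $\mathcal A_1$ be the set of arms, and let $L_{\max}$ be the largest power of two not exceeding $k^{1/4}\sqrt T$.
> 2. For $L=1,2,4,\dots,L_{\max}$:
>    - compute $\widehat V$ on $\mathcal A_L$ using Lemma 3;
>    - keep the playlists $y$ with $\widehat V(y)\ge\max_{\mathcal A_L}\widehat V-(2\Lambda+3)k$;
>    - let $\mathcal A_{2L}$ consist of all concatenations $yy'$ of kept playlists.
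> 3. Repeat any kept playlist of length $L_{\max}$.

**Theorem 2.** *On every instance of B2DEP($r$), the regret of $\pi_{\rm double}$ is*
$$
\widetilde O\big(k^{3/4}\sqrt T+k^{7/2}\big).
$$

Note that the bound does not depend on the delay parameters, and that its first term dominates for $T\ge k^{11/2}$. Together with Theorem 1, it determines the minimax regret for every fixed $r\ge2$.

*Proof.* Let $y^*$ have length $L_{\max}$ and gap at most $k$. We claim that $\mathcal A_L$ contains the segments obtained by cutting $y^*$ into pieces of length $L$, and that all members of $\mathcal A_L$ have gap at most $10\Lambda k$. This is clear for $L=1$.

Suppose the claim holds for $L$. By Lemma 2 the segments have gap at most $3k$, so they are kept. Every kept playlist has value at least that of a segment minus $(4\Lambda+3)k$, and so has gap at most $5\Lambda k$. The claim for $2L$ follows by concatenation.

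Thus every play has gap $\widetilde O(k)$, including a possibly truncated last one. Step 2 makes $\widetilde O(L_{\max}/\sqrt k+k^{5/2})$ plays in expectation, and step 3 makes at most $T/L_{\max}+1$. By Lemma 2 the regret is
$$
\widetilde O\big(\sqrt k\,L_{\max}+k^{7/2}+kT/L_{\max}\big),
$$
which is the stated bound. ∎

## 7 Learning the payoff table

Consider an $m\times n$ table $M$ of means, with $m,n\le T$. Its rows are arms and its columns are positive delays in increasing order, so the rows are nondecreasing and satisfy (2). We are given a family $\mathcal F$ of sets of entries. A *draw* of $A\in\mathcal F$ returns an independent Bernoulli sample of every entry of $A$. A *visit* is a prescribed number of consecutive draws of the same set.

**Theorem 3.** *Suppose each member of $\mathcal F$ has at most $\kappa\ge1$ entries in each row. Let $b\le\kappa m$ be a positive integer, let $\theta\in[1/T,1]$, and put*
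$$
Q=m\sqrt{\kappa n(m+n)/b}.
$$
*Using $\widetilde O(mn/b)$ visits and $\widetilde O\big(Q/(b\theta^2)+mn/b\big)$ draws in expectation, one can compute $\widehat M$ such that, with high probability, every $A\in\mathcal F$ has at most $C(b-1)\ln T$ entries with $|\widehat M_e-M_e|>3\theta$.*

For $m=n=b=k$ and $\kappa=1$, the leading term is $\sqrt k/\theta^2$ draws, whereas estimating all entries separately takes $k/\theta^2$. Before proving the theorem, we show how it is used.

*Proof of Lemma 3.* For $e=(i,\tau)$ with $\tau\ge1$, let $n_e(y)$ count the pulls of $i$ in $y$ whose previous pull lies $\tau$ steps earlier in $y$. Then $V(y)=\sum_en_e(y)M_e$. Moreover $\sum_en_e(y)\le L$, and $\sum_\tau\tau\,n_{i,\tau}(y)\le L$ for each $i$.

Fix powers of two $D,q$ with $Dq\le L$, and consider the $k\times D$ table of delays in $[D,2D)$. Let $\mathcal F$ consist of the sets $A_y=\{e:q\le n_e(y)<2q\}$ for $y\in\mathcal A$. One play of $y$ provides $q$ draws of $A_y$. We may take $\kappa=L/(qD)$, and we have $|A_y|\le h$, where $h=(L/q)\min\{1,k/D\}$.

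For each power of two $b\le h$, put $\theta_b=k/(bq)$. We compute a table $\widehat M^b$ with the guarantee of Theorem 3 for $\theta=\theta_b$. If $\theta_b>1$, the zero table will do. Otherwise there are two cases.

If $kD/b\le L/\sqrt k$, apply Theorem 3. The number of plays is at most the number of visits plus the number of draws divided by $q$. This is $\widetilde O(L/\sqrt k)$, because
$$
\frac{Q}{bq\theta_b^2}=\frac{\sqrt{L(k+D)bq}}{k}\le\frac{L\sqrt{(k+D)\min\{1,k/D\}}}{k}\le L\sqrt{2/k}.
$$

If $kD/b>L/\sqrt k$, then $bq\le bL/D<k^{3/2}$, so $\theta_b>k^{-1/2}$. In each row, use bisection on the entries covered by $\mathcal F$. Estimate the endpoints of an interval to within $\theta_b/2$, and split it at its middle entry if the estimates differ by more than $2\theta_b$. The interior of an unsplit interval receives the estimate of its left endpoint. By monotonicity all errors are at most $3\theta_b$, and at most $1/\theta_b$ intervals are split at each depth. This takes $\widetilde O(k\theta_b^{-3})=\widetilde O(k^{5/2})$ plays.

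Now choose any $\widehat M$ that, for all $b$ and $y$, differs from $\widehat M^b$ by more than $3\theta_b$ on at most $C(b-1)\ln T$ entries of $A_y$. The true table is one such choice. Then at most $2C(b-1)\ln T$ entries of $A_y$ have $|\widehat M_e-M_e|>6\theta_b$; in particular, none do for $b=1$. Summing over the scales gives
$$
\sum_{e\in A_y}|\widehat M_e-M_e|=O\big((k/q)\ln^2T\big).
$$
Multiplying by $2q$ and summing over $D$ and $q$ bounds the error on $V(y)$ by $O(k\ln^4T)\le\Lambda k$. ∎

We turn to Theorem 3. Put $Q_0=\Lambda^{22}Q$. Since $\kappa\ge1$ and $b\le\kappa m$,
$$
Q\ge mn/\sqrt b,\qquad Q^2\ge mn(m+n),\qquad Q\ge(m+n)/2. \tag{3}
$$
A *batch* is a set of $b$ entries contained in a member of $\mathcal F$. We draw a batch by drawing that member.

**Lemma 4.** *Let $S$ be a disjoint union of batches, with $s=|S|>Q_0$. Put $\lambda=Q_0/s$ and $N=\lceil\lambda/\theta^2\rceil$. Using $\widetilde O(s/b)$ visits and $\widetilde O(Ns/b)$ draws in expectation, one can postpone at most $s/2$ entries and estimate the others so that, with high probability, at most $b$ estimates have error above $3\theta$.*

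*Proof of Theorem 3.* Start with all entries. Choose a maximal family of disjoint batches among the current entries, and let $S$ be its union. Estimate the current entries outside $S$ arbitrarily; each $A\in\mathcal F$ has fewer than $b$ of them.

If $|S|\le Q_0$, draw every batch $\lceil\Lambda/\theta^2\rceil$ times and use the sample means. Otherwise apply Lemma 4, and repeat with the postponed entries. There are $O(\ln T)$ iterations. Each has the stated cost and adds fewer than $2b$ wrong entries to any $A$. For $b=1$, (3) shows that the first iteration is the last, and it makes no errors. ∎

The rest of this section proves Lemma 4.

**Removing the delay parameters.** Cut each row of $S$ into consecutive pieces of $\lfloor s/(16m)\rfloor$ entries and a smaller remainder. Draw every batch $N$ times. Each piece receives at least $Q_0/(32m\theta^2)\ge\Lambda/\theta^2$ samples. So, with high probability, the piece averages $a_1\le\dots\le a_p$ of a row have estimates $\hat a_l$ accurate to within $\theta$.

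Let $l$ be the last index with $\hat a_l<\hat a_p-2\theta$, or $0$ if there is none. Postpone the remainder and pieces $l$, $l+1$ and $p$. Over all rows, this postpones at most $s/4$ entries. Entries of pieces $l+2,\dots,p-1$ lie in $[a_{l+1},a_p]$, so $\hat a_p$ estimates them to within $3\theta$.

If $l\ge1$, then $a_l<a_p\le\mu_i$. Hence all delays in pieces $1,\dots,l-1$ are at most $d_i$. Let $R$ be the set of entries in these pieces, over all rows.

**A first estimate.** Draw every batch $N$ more times. Let $\overline M$ be the least squares fit on $R$ among all tables of inner products of grid vectors in $\mathbb R^{r+1}$. By (2), the true table is a candidate. Write $E=M-\overline M$ on $R$, and let $\|\cdot\|$ be the Euclidean norm.

If $\xi$ is the noise in the sample means, then $\|E\|^2\le2|\langle E,\xi\rangle|$. Hoeffding's inequality and a union bound over the $T^{O(m+n)}$ candidates give, with high probability,
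$$
N\|E\|^2\le\Lambda(m+n). \tag{4}
$$
From now on $E$ is fixed. We have $E_{ij}=\langle u_i,v_j\rangle$ for unknown grid vectors of dimension $\rho=2r+2$.

Cut the rows of $R$ into parts of at most $\lceil s/m\rceil$ entries and the columns into parts of at most $\lceil s/n\rceil$ entries, using as few parts as possible. Treat each part as a separate row or column with the same vector. There are now at most $2m$ rows, each with at most $2s/m$ entries, and at most $2n$ columns, each with at most $2s/n$ entries.

**Rounds.** Inequality (4) controls only the average error. We locate the large errors in $\Lambda^2$ rounds, each of which postpones some entries and deletes them from $R$. Put
$$
\ell=\lceil\log_2s\rceil+1,\qquad\gamma=\frac1{2\ell},\qquad\theta_t=(1+\gamma)^{2t}\theta\quad(0\le t\le\ell).
$$
Then $\theta_\ell<3\theta$. Let $Z_t$ count the entries of the current $R$ with $|E_e|>\theta_t$.

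Suppose $Z_\ell\ge b$. Since $2^\ell>s$, some $t<\ell$ has $Z_t\le2Z_{t+1}$. Call an entry *weak* if $|E_e|>\theta_t$ and *strong* if $|E_e|>\theta_{t+1}$, so that strong entries are also weak. Choose $z\in\{b,2b,4b,\dots\}$ with $z\le Z_{t+1}<2z$. There are fewer than $4z$ weak entries.

For a power of two $\Delta$, let $I$ be the set of rows whose number of weak entries lies in $(\Delta/2,\Delta]$. Then $|I|\le8z/\Delta$. For some $\Delta$, these rows contain at least $\sigma=z/\ell$ strong entries.

The learner does not know $(t,z,\Delta)$, so it tries all of the at most $\ell^3\le\Lambda$ possibilities. For each it proposes three sets, ignoring any set with more than $s/\Lambda^4$ entries. The remaining proposals are postponed at the end of the round. We will prove the following.

> **Claim.** For the correct $(t,z,\Delta)$, with high probability, some proposal has at most $s/\Lambda^4$ entries and contains at least $z/\Lambda$ weak entries.

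The claim implies Lemma 4. While $Z_\ell\ge b$, each round multiplies $\prod_tZ_t\le s^{\ell+1}$ by at most $1-1/(4\Lambda)$. So $Z_\ell<b$ after $\Lambda^2$ rounds. The rounds postpone at most $3s/\Lambda\le s/4$ entries in total.

We need two tools, both proved in the supplementary material. Put
$$
P=4\Lambda^6mn/s,\qquad \zeta=z/(\Lambda^3P).
$$
The first tool says that, outside a few columns, the strong entries in the rows of $I$ lie in a small set with a short description.

**Lemma 5.** *From $R$ and $t$ one can construct at most $e^{\Lambda P}$ subsets of $R$, called containers, each with at most $s/\Lambda^4$ entries. There are a container and a set $J$ of at most $P\Delta$ columns such that every strong entry in a row of $I$ lies in that container or in a column of $J$.*

The second tool gives a weighted sample of the large errors. Write $W(Y)=\sum_{e\in Y}W_e$.

**Lemma 6.** *There are a random set $H\subseteq R$ and random weights $W_e\ge0$ supported on $H$ with the following properties. With high probability, $H$ contains all strong entries and only weak ones, and the learner obtains $W$, together with the sign of $E_e$ whenever $W_e>0$. This takes $\widetilde O(s/b)$ visits and $\widetilde O(Ns/b)$ draws in expectation. Given $H$, for every fixed $Y\subseteq R$ and $x>0$,*
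$$
\big|W(Y)-|Y\cap H|\big|\le\tfrac12|Y\cap H|+2\zeta x \tag{5}
$$
*with probability at least $1-2e^{-x}$. If $Y$ lies in one row, $\zeta$ may be replaced by $\kappa/\lambda$.*

**The three proposals.** The first proposal is a container of largest weight. The second is the union of the rows of weight at least $\Lambda^5z/m$.

The third uses the sampled errors to predict other errors in the same rows. A *hypothesis* consists of sets of columns $J''\subseteq J'$ and a grid vector $v'_j\in\mathbb R^\rho$ for each $j\in J'$. It defines a test vector $w$ as follows. In row $i$, consider all $j\in J'$ with $W_{ij}>0$ and $v'_j\ne0$, and all representations
$$
v'_j=\sum_{j'\in J'':\ (i,j')\in R}c_{j'}v'_{j'} .
$$
If there is one, choose $j$ and the coefficient vector $c^i$ with $\|c^i\|$ smallest, and let row $i$ of $w$ be $\operatorname{sign}(E_{ij})\,c^i/\|c^i\|^2$. Otherwise let row $i$ be zero.

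Draw every batch $N$ fresh times, and let $\widehat E$ be the sample means minus $\overline M$. Put $\Gamma=\Lambda^6(m+n)/n$. Accept a hypothesis if $w\neq0$ and
$$
\sqrt N\,\langle w,\widehat E\rangle/\|w\|\ge\sqrt{\Gamma|J'|}.
$$
Take a maximal family of accepted hypotheses whose sets $J''$ are disjoint, and let $X$ be the union of these sets. The third proposal consists of the entries in the columns of $X$.

There are $T^{O(y)}$ hypotheses with $|J'|=y$. By Hoeffding's inequality, with high probability, all hypotheses with $w\ne0$ satisfy
$$
\sqrt N\,|\langle w,\widehat E-E\rangle|/\|w\|\le\sqrt{\Lambda|J'|}. \tag{6}
$$
For an accepted hypothesis, Cauchy–Schwarz then shows that the columns of $J''$ contribute at least $\Gamma|J''|/4$ to $N\|E\|^2$. By (4), $|X|\le4n/\Lambda^5$. So the third proposal has at most $s/\Lambda^4$ entries.

*Proof of the claim.* We use (5) with $x=2\Lambda P$ for all containers simultaneously, and with $x=\Lambda/2$ elsewhere. Put
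$$
\Delta_0=\max\{\Lambda^3\kappa/\lambda,\ \Lambda^7z/m\}.
$$

*Case 1: some container has at least $\sigma/2$ strong entries.* For containers, the additive term in (5) is $4z/\Lambda^2\le\sigma/\Lambda$. So the heaviest container has weight at least $\sigma/4-\sigma/\Lambda$. By (5) again, it contains at least $\sigma/10\ge z/\Lambda$ entries of $H$.

*Case 2: $\Delta\ge\Delta_0$.* By (5) the total weight is at most $7z$, so the second proposal has at most $14s/\Lambda^5$ entries. Since $|I|\le8z/\Delta$, the rows of $I$ with at least $\Delta/(16\ell)$ strong entries together contain at least $\sigma/2$ of them. Each such row has weight at least
$$
\frac{\Delta}{32\ell}-\frac{\Lambda\kappa}{\lambda}\ge\frac{\Delta}{\Lambda^2}\ge\frac{\Lambda^5z}{m},
$$
and so belongs to the second proposal.

*Case 3: neither of the above.* By Lemma 5, $I\times J$ contains at least $\sigma/2$ strong entries. Put $\Delta'=\Delta/(32\ell)$, and discard the rows that have fewer than $\Delta'$ of these entries. The remaining strong entries of $I\times J$ form a set $O$ with $|O|\ge\sigma/4$.

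Any finite family of vectors in $\mathbb R^\rho$ has a subfamily of size at most $\rho$ that represents all its members with coefficients in $[-1,1]$. To see this, take a basis of the span with largest absolute determinant and apply Cramer's rule. In each row, repeatedly remove such a subfamily from the vectors $v_j$ with $(i,j)\in O$. This splits the row of $O$ into *layers*.

Order the entries of the row by layer. Call an entry *late* if its position is at least half the number of entries. At least half the entries are late. The vector of a late entry is represented by its own layer and by each earlier one, hence by at least $\Delta'/(2\rho)$ different layers.

Let $W_i$ be the weight of the late entries in row $i$, and let $o_j$ be the number of entries of $O$ in column $j$. By (5),
$$
\sum_iW_i\ge\frac{\sigma}{20},\qquad W_i\le2\Delta+\frac{\Lambda\kappa}{\lambda}\le3\Delta_0,\qquad\sum_{i:(i,j)\in O}W_i\le2\Delta o_j+\Lambda\zeta .
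$$

Suppose that the columns of $X$ contain fewer than $z/\Lambda$ entries of $O$. Call a row *spoiled* if at least $\Delta'/(4\rho)$ of its entries of $O$ lie in these columns. Then
$$
\sum_{i\text{ spoiled}}W_i\le\frac{4\rho}{\Delta'}\sum_{j\in J\cap X}(2\Delta o_j+\Lambda\zeta)\le\frac{384\rho\ell z}{\Lambda}\le\frac\sigma{40}.
$$
Hence at least $\sigma/(120\Delta_0)$ unspoiled rows contain a late entry of positive weight. The vector of such an entry is represented by at least $\Delta'/(4\rho)$ layers that avoid $X$. Averaging these representations gives coefficients of squared norm at most $4\rho^2/\Delta'$.

Consider the hypothesis with $J'=J$, $J''=J\setminus X$ and the true vectors $v_j$. By linearity, each nonzero row $i$ of $w$ contributes $|E_{ij}|/\|c^i\|^2\ge\theta/\|c^i\|^2$ to $\langle w,E\rangle$. It contributes $1/\|c^i\|^2$ to $\|w\|^2$. Therefore
$$
\frac{N\langle w,E\rangle^2}{\|w\|^2}\ge\lambda\sum_i\|c^i\|^{-2}\ge\frac{\lambda z\Delta}{\Lambda\Delta_0}\ge|J|\cdot\frac{Q_0z}{4\Lambda^7mn\Delta_0}.
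$$
The last fraction is at least $4\Gamma$:

- If $\Delta_0=\Lambda^7z/m$, it equals $\Lambda^8Q/(4n)$, and we use (3).
- If $\Delta_0=\Lambda^3\kappa/\lambda$, then $\lambda\ge Q_0/(mn)$ and $z\ge b$ show that it is at least $Q_0^2b/(4\Lambda^{10}\kappa m^2n^2)=\Lambda^{34}(m+n)/(4n)$.

By (6), this hypothesis is accepted. Its set $J''$ is nonempty and disjoint from $X$, which contradicts maximality. So the third proposal contains at least $z/\Lambda$ weak entries. This proves the claim and Lemma 4. ∎

## 8 Conclusions

For any fixed number $r\ge2$ of shared recovery curves, we showed that the minimax regret at long horizons is $k^{3/4}\sqrt T$, up to logarithmic factors. Sharing helps, but less than parameter counting predicts, because a good schedule can force the learner to spread its observations evenly over the arms.

Our algorithm uses exhaustive search, and its power of $\ln T$ grows with $r$. We did not optimize the threshold $k^{28}$, and we have not determined the rate at shorter horizons. Theorem 2 also covers $r=1$, but we do not claim that it is tight there.

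---

# Supplementary Material

## A Proof of Lemma 1

Notation introduced here is local to this section, and $K$ is large.

Arm $0$ is a *filler*, which forces arms $1,\dots,K$ to be played in blocks. Arms $\alpha=K-1$ and $\beta=K$ are *clocks*, which fix the distance between certain blocks. Arms $1,\dots,K-2$ are *ordinary*. Any further arms are dummies, with baseline $0$ and delay parameter $1$.

**Orders.** Choose weights $w_1\ge\dots\ge w_K$ with sum $K$, equal within each sextet and otherwise decreasing in steps of $K^{-4}$. Then $|w_i-1|\le K^{-3}$. Put $\eta=K^{-2}$ and $\delta=K^{-6}$. Define three vectors in $\mathbb R^K$, each with coordinate sum zero:
$$
\phi_L=0,\qquad\phi_B=\eta(w-Ke_\beta),\qquad\phi_A=-\eta\sum_{i\le K-2}w_i(e_i-e_\alpha)-w_\beta(e_\beta-e_\alpha).
$$
An *order* $p$ assigns the positions $1,\dots,K$ to arms $1,\dots,K$. Put $\|\phi\|_*=\max_p\langle\phi,p\rangle$. On vectors with sum zero this is a seminorm, since orders can be reversed. Exchanging two arms shows that
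$$
\phi_i<\phi_j\ \text{ and }\ p_i>p_j\quad\Longrightarrow\quad\langle\phi,p\rangle\le\|\phi\|_*-(\phi_j-\phi_i).
$$
Up to permutations within sextets, the maximizers for $\phi_A$ and $-\phi_B$ therefore list the arms as
$$
(\beta,1,\dots,K-2,\alpha)\qquad\text{and}\qquad(1,\dots,K-2,\alpha,\beta), \tag{7}
$$
respectively. Every other order loses at least $\delta$.

Define $\psi_A,\psi_B,\psi_L$ by
$$
\psi_X+\psi_Y=-2\|\phi_X-\phi_Y\|_*\qquad(X\ne Y).
$$
By the triangle inequality, each lies in $[-CK,0]$. No order is a maximizer for both $\phi_A$ and $-\phi_B$, so
$$
\psi_L=\|\phi_A-\phi_B\|_*-\|\phi_A\|_*-\|\phi_B\|_*\le-\delta .
$$

**The instance.** Put $t_B=11K$, $t_A=18K$ and $D=25K$. Define $c_L,c_B,c_A\in[-C,0]$ by
$$
\begin{aligned}
\psi_L&=Kc_L,\\
\psi_B&=(K-w_\beta)c_B+w_\beta(D-t_B),\\
\psi_A&=(K-w_\alpha-w_\beta)c_A+(w_\alpha+w_\beta)(D-t_A).
\end{aligned}
$$
Let $S_L$ be the set of multiples of 3 in $[3K,6K]$. For $\tau\ge3K$, put
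$$
h(\tau)=\begin{cases}c_L&\tau\in S_L,\\ c_B+\eta(\tau-t_B)&9K\le\tau\le13K,\\ c_A-\eta(\tau-t_A)&16K\le\tau\le20K,\\ h(\tau-1)-1&\text{otherwise.}\end{cases}
$$
Then $h\le1$, and $\tau+h(\tau)$ is nondecreasing with values in $[0,D]$. With $\nu=K^{-5}$ and $\bar\mu=(K-1)/(2K)$, define the nonincreasing curve
$$
f(\tau)=\frac12\quad(\tau<3K),\qquad f(\tau)=\frac{\nu\,(D-\tau-h(\tau))}{\bar\mu+\nu D}\quad(\tau\ge3K).
$$
The filler has $\mu_0=1$ and $d_0=K$. Arms $1,\dots,K$ have $\mu_i=w_i(\bar\mu+\nu D)$. The clocks have $d_\alpha=t_A-1$ and $d_\beta=t_B-1$, and ordinary arms have $d_i=2D$. Part (a) follows directly.

For $1\le i\le K$, and for $\tau=0$ or $\tau\ge3K$,
$$
\mu_i(\tau)=w_i\big(\bar\mu+\nu\tau+\nu h_i(\tau)\big),\qquad h_i(\tau)=\begin{cases}h(\tau)&0<\tau\le d_i,\\ D-\tau&\text{otherwise.}\end{cases}
$$

**Runs and blocks.** Put $g_0=\frac12+\nu K$. The *excess* of a pull is $\mu_i(\tau)-\frac12-\nu w_i\tau$, where $w_i=0$ for the filler and the dummies. The delays of each arm sum to at most $T$, so the total excess $\mathcal E$ satisfies $\Sigma\le g_0T+\mathcal E$.

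A filler pull has excess $\frac12$ if it is the first one or has delay above $K$, and excess $0$ otherwise. Call a non-filler pull *poor* if it is a dummy pull or has $0<\tau<3K$. Poor pulls have excess at most $-\frac15$. Other non-filler pulls have excess at most $-\frac1{2K}+K^{-3}$.

A *run* is a maximal interval of non-filler pulls. Credit a run with the excess of its pulls, plus $\frac12$ if its length is at least $K$. Then $\mathcal E$ is at most $\frac12$ plus the sum of the credits.

A *block* is a run of length $K$ with no poor pull. It contains each of the arms $1,\dots,K$ once. If $\tau_i$ is the delay of arm $i$ in the block, the credit is $\nu\Psi$, where
$$
\Psi=\sum_iw_ih_i(\tau_i)\le KD.
$$
Any other run, of length $n$, has credit at most $-\max\{n,K\}/(4K^2)$. Indeed, its credit is at most $-n/(4K)$ if $n<K$, at most $-\frac16$ if $n=K$, and at most $-(n-K)/(2K)+nK^{-3}$ if $n>K$.

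**Transitions.** Suppose two consecutive runs are blocks, with orders $p$ and $p'$, and put $q=p'-p$. The delays in the second block satisfy $\tau_i-\tau_j=q_i-q_j$, so they differ by less than $2K$. The transition has type $L$ if $\max_i\tau_i<9K$, type $B$ if $9K\le\max_i\tau_i<16K$, and type $A$ otherwise. We claim that, for type $X$, the second block satisfies
$$
\Psi\le\psi_X+\langle\phi_X,q\rangle. \tag{8}
$$

*Type $L$.* Here $h_i(\tau_i)\le c_L$. Equality holds in (8) if all delays lie in $S_L$. Otherwise the slack is at least $\frac12$.

*Type $B$.* All delays lie in $(7K,16K)$, where $h_i(\tau)\le c_B+\eta(\tau-t_B)$ for $i\ne\beta$. With $x=\tau_\beta-t_B$, the left side of (8) minus the right side is at most
$$
\eta(K-w_\beta)x+w_\beta\big(h_\beta(\tau_\beta)-D+t_B\big).
$$
For $x\ge0$ this is at most $(1/K-w_\beta)x\le0$. For $x<0$ both terms are negative. Equality holds in (8) when $x=0$.

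*Type $A$.* All delays exceed $14K$. There $h_\beta(\tau)=D-\tau$, and $h_i(\tau)\le c_A-\eta(\tau-t_A)$ for ordinary $i$. With $x=\tau_\alpha-t_A>-4K$, the difference is at most
$$
-\Big(w_\beta+\eta\sum_{i\le K-2}w_i\Big)x+w_\alpha\big(h_\alpha(\tau_\alpha)-D+t_A\big).
$$
For $x\ge0$ both terms are nonpositive. For $x<0$ the first is at most $5K$ and the second at most $-6K$. Again equality holds in (8) when $x=0$.

**Chains.** A *chain* is a maximal sequence of consecutive runs that are blocks. Let its orders be $p^0,\dots,p^n$ and its transition types be $X_1,\dots,X_n$. Summing (8) by parts bounds the sum of $\Psi$ over the chain by
$$
CK^2+\sum_{t=1}^{n-1}\Big[\tfrac12(\psi_{X_t}+\psi_{X_{t+1}})+\langle\phi_{X_t}-\phi_{X_{t+1}},p^t\rangle\Big]. \tag{9}
$$
Every bracket is nonpositive, by the definition of $\psi$. A *fault* is a bracket of value at most $-\delta$, or a transition of type $L$ with a delay outside $S_L$.

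Let $F$ be the total number of faults. Let $U$ be the sum of $\max\{\text{length},K\}$ over the runs that are not blocks. There are at most $1+U/K$ chains, so
$$
\mathcal E\le\frac12+CK^{-3}\Big(1+\frac UK\Big)-\frac{U}{4K^2}-\nu\delta F\le1-\frac U{8K^2}-\frac F{K^{11}}. \tag{10}
$$
In particular, $\Sigma\le g_0T+1$.

**Proof of (b).** Call a transition of type $L$ *rigid* if it is neither first nor last in its chain, and neither it nor the brackets of its two blocks are faults. Since $\psi_L\le-\delta$, its neighbors have type $A$ or $B$. Each of its two orders is therefore one of those in (7) or its reverse, up to permutations within sextets.

In both blocks, arms $K-3$ and $K-2$ are adjacent. Both of their delays are multiples of 3, so their difference in position cannot change between $1$ and $-1$. The two orders thus run in the same direction, and $|q_i|\le7$ for every ordinary arm. Hence the ordinary arms use at most five different delays, and the whole block uses at most seven. Altogether, blocks entered by rigid transitions contribute at most $7T/K$ to $\sum_jN_j$.

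Blocks entered by transitions of type $A$ or $B$ contribute nothing. The remaining pulls lie in runs that are not blocks, in at most three blocks per chain, or in at most two blocks per fault. There are at most $3K+4U+2KF$ of them. By (10), this is at most $3K+2K^{12}(1-\mathcal E)$. Since $\mathcal E\ge\Sigma-g_0T$, part (b) follows.

**Proof of (c).** Cycle through three blocks, pulling the filler in between.

1. The first block uses the first order in (7).
2. The second starts $j+1$ rounds after the first starts. It uses the second order in (7), with the two halves of every unchosen sextet exchanged. Unchosen sextets have delays $j\pm3$, arm $\beta$ has delay $j+K$, and all other arms have delay $j$. All these delays lie in $S_L$.
3. The third uses a maximizer for $\phi_B-\phi_A$, and is placed so that $\beta$ has delay $t_B$. The next cycle starts so that $\alpha$ has delay $t_A$.

Equality holds in (8) for every transition, and every bracket in (9) is zero. So each complete period after the first has excess zero and earns $g_0$ per round. The period is at most $37K$, and (c) follows. ∎

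## B Proof of Lemma 5

**Fact 1.** *Let $\vartheta\ge1/T$. Suppose $x_1,y_1,\dots,x_p,y_p\in[-1,1]^\rho$ satisfy $|\langle x_a,y_a\rangle|>(1+\gamma)\vartheta$ for all $a$, and $|\langle x_{a'},y_a\rangle|\le\vartheta$ for $a'<a$. Then $p\le(4/\gamma)^\rho\rho\ln(\rho T)\le\Lambda$.*

*Proof.* Let $\mathcal C_a$ be the set of $y\in[-1,1]^\rho$ with $|\langle x_{a'},y\rangle|\le\vartheta$ for all $a'<a$. It is convex and symmetric, and it contains $y_a$. Let $y^*$ maximize $\langle x_a,\cdot\rangle$ on $\mathcal C_a$.

On the subset $(1-\gamma/4)y^*+(\gamma/4)\mathcal C_a$ of $\mathcal C_a$, this functional exceeds $(1-\gamma/2)(1+\gamma)\vartheta\ge\vartheta$. Hence
$$
\operatorname{vol}\mathcal C_{a+1}\le\big(1-(\gamma/4)^\rho\big)\operatorname{vol}\mathcal C_a .
$$
All these sets contain $[-1/(\rho T),1/(\rho T)]^\rho$, which gives the bound. ∎

Put $\beta=s/(2m\Lambda^5)$, so that $P=2n\Lambda/\beta$. A *pin* is a pair $(i,x)$ consisting of a row and a grid vector. Given a list of at most $P$ pins, define
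$$
\mathcal V_j=\big\{v\in[-1,1]^\rho:\ |\langle x,v\rangle|\le\theta_t\text{ for every pin }(i,x)\text{ with }(i,j)\in R\big\},
$$
and write $|x|_j=\max_{v\in\mathcal V_j}|\langle x,v\rangle|$.

Call $x\in[-1,1]^\rho$ *tame for row $i$* if $|x|_j>(1+\gamma)\theta_t$ for at most $\beta$ entries $(i,j)\in R$. The container of the list consists of the entries $(i,j)\in R$ such that $|x|_j>(1+\gamma)^2\theta_t$ for some $x$ that is tame for row $i$. There are $T^{O(P)}\le e^{\Lambda P}$ lists.

To bound the size of a container, fix a row $i$. Repeatedly pick an unmarked container entry $(i,j_a)$, a tame $x_a$, and $y_a\in\mathcal V_{j_a}$ with $|\langle x_a,y_a\rangle|>(1+\gamma)^2\theta_t$. Then mark the at most $\beta$ entries $(i,j)$ with $|x_a|_j>(1+\gamma)\theta_t$. By Fact 1 with $\vartheta=(1+\gamma)\theta_t$, this stops within $\Lambda$ steps. So the container has at most $2m\Lambda\beta=s/\Lambda^4$ entries.

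To find the required container, start with no pins. While some $i\in I$ has $u_i$ not tame for row $i$, charge each column $j$ with $(i,j)\in R$ and $|u_i|_j>(1+\gamma)\theta_t$, and then add the pin $(i,u_i)$. Each step charges more than $\beta$ columns. By Fact 1 with $\vartheta=\theta_t$, a column is charged at most $\Lambda$ times. So at most $2n\Lambda/\beta=P$ pins are added.

Let $J$ be the set of columns in which a pinned row has a weak entry. Then $|J|\le P\Delta$. For $j\notin J$ we have $v_j\in\mathcal V_j$, and for $i\in I$ the vector $u_i$ is now tame. Hence every strong entry $(i,j)$ with $i\in I$ and $j\notin J$ lies in the container. ∎

## C Proof of Lemma 6

**The weights.** For each batch, imagine $\lceil\Lambda/\theta^2\rceil$ draws made in advance. *Reading* the batch means paying for these draws and seeing them. With high probability, they give estimates $\widetilde E$ with $|\widetilde E_e-E_e|\le\gamma\theta$ on $R$. Put
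$$
H=\{e\in R:|\widetilde E_e|>(1+\gamma)\theta_t\}.
$$
Then $H$ contains all strong entries and only weak ones, and $\widetilde E$ has the correct sign on $H$.

For a batch $B$, put $p_B=\min\{1,\max\{\lambda,|B\cap H|/\zeta\}\}$. Draw independent uniform variables $U_B\in(0,1)$, and set $W_e=\mathbb I\{U_B\le p_B\}/p_B$ for $e\in B\cap H$.

Given $H$, the batches contribute independently to $W(Y)$, whose mean is $|Y\cap H|$. A batch with $p_B=1$ contributes a constant. Any other batch contributes at most $\zeta$, and at most $\kappa/\lambda$ within one row. Bernstein's inequality gives (5).

**Finding the batches to read.** We must read every batch with $U_B\le p_B$, without knowing $p_B$. If $U_B\le\lambda$, read $B$. Otherwise put $y=U_B\zeta\theta^2$, and let $E_B$ be the restriction of $E$ to $B\cap R$. Form two independent estimates $E_B+\xi$ and $E_B+\xi'$, each from $\lceil\Lambda\sqrt b/y\rceil$ fresh draws. Read $B$ if their inner product is at least $5y/8$.

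Put $\epsilon^2=y/(40\sqrt b)$. By Hoeffding's inequality, with high probability,
$$
|\langle E_B,\xi\rangle|\le\epsilon\|E_B\|,\qquad\|\xi\|\le\epsilon\sqrt b,\qquad|\langle E_B+\xi,\xi'\rangle|\le\epsilon\|E_B+\xi\|.
$$
The inner product then differs from $\|E_B\|^2$ by at most
$$
2\epsilon\|E_B\|+\epsilon^2\sqrt b\le\|E_B\|^2/4+y/8 .
$$
So $B$ is read if $\|E_B\|^2\ge y$, and only if $\|E_B\|^2\ge y/3$.

If $\lambda<U_B\le p_B$, then $\|E_B\|^2\ge|B\cap H|\theta^2\ge y$, so $B$ is read. Reading a batch reveals $p_B$, and unread batches have weight zero. Hence the learner obtains $W$.

**Cost.** Each batch is visited at most three times. By (3) and $z\ge b$,
$$
\frac{\sqrt b}{\zeta}=\frac{4\Lambda^9mn\sqrt b}{sz}\le\frac{4\Lambda^9Q}{s}\le\lambda .
$$
Integrating over $U_B\in(\lambda,1)$ shows that the test uses $\widetilde O(1+\lambda/\theta^2)=\widetilde O(N)$ draws per batch in expectation. By (3) and (4), the expected number of batches read is at most
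$$
\frac{\lambda s}{b}+\frac{3\|E\|^2}{\zeta\theta^2}\le\frac{Q_0}{b}+\frac{12\Lambda^{10}mn(m+n)}{Q_0b}\le\frac{2Q_0}{b}.
$$
Reading them takes $\widetilde O(Q_0/(b\theta^2))=\widetilde O(Ns/b)$ draws. These cost bounds use only $z\ge b$, so they hold for every triple $(t,z,\Delta)$ that the learner tries. ∎
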